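# Identifying Learnwares under Covariate Shift: Tight Bounds on Specification Length for Least-Squares Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A learnware market recommends a trained model by means of a compact specification of the user's task. Recent work builds this specification from the Conditional Mean Embedding (CME), so that it describes what a model does rather than which inputs it has seen. In this work, we determine how compact any specification can be for least-squares tasks on $D$ shared features, when the input second moments of the user and of $N\le 2^{cD}$ learnwares agree up to a factor $e^{\pm\eta}$, $\eta\le1$. For scalar outputs of unit scale and a target excess risk of at most $\eta^2/100$, finding a learnware within a large constant factor of a given achievable excess risk takes $\Theta(\eta^2D+\log N)$ bits in the worst case. The lower bound uses ill-conditioned Gaussian inputs. It covers all interactive protocols and approximation factors up to $2^{\sqrt D}$. We also show that a whitened CME needs only $O(\log N)$ bits if an additional excess risk of order $\min\{1,\eta^2\log^2D\}$ is tolerated. For $\eta\ge D^{-1/10}$, no protocol with $o(\sqrt D)$ bits improves this order. For every fixed $\eta>0$, even telling a nearly perfect model from nearly its negation takes $\Omega_\eta(D)$ bits. The lower bounds rest on a Poincaré inequality for random walks on triangular matrices.

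## 1. Introduction

A learnware is a trained model together with a specification (Zhou, 2016; Zhou & Tan, 2024). Developers deposit learnwares in a market, a user describes her task by a specification of her own, and the market recommends a model. The paradigm assumes that a short description suffices to tell which model will work.

The Reduced Kernel Mean Embedding (RKME) of Wu et al. (2023) describes the input distribution, so it cannot separate models that do different things on similar inputs. Mao & Li (2026) therefore proposed the Reduced Neural Conditional Mean Embedding (RNCME), which compresses the input-output conditional distribution. They bound the distance from the compressed embedding to the true one. This leaves open whether comparing such specifications finds a good model, and whether any compact specification could.

For example, let a user and a developer have linear regression vectors $w$ and $w'$. The excess risk of reuse is $(w'-w)^{\mathrm T}\Sigma(w'-w)$, where $\Sigma$ is the user's input covariance. If both parties know $\Sigma$, they whiten their vectors and compare random projections, and a constant number of bits suffices. Now let the developer's covariance differ from $\Sigma$ by one percent in every direction. The two parties still agree on every excess risk to within one percent, so one might expect the same sketch to lose only a little accuracy. We show that, for a constant-factor guarantee, every method now needs a number of bits proportional to the dimension. The cost, $\eta^2D$, is the order of the largest Kullback–Leibler divergence that the shift allows between two Gaussian input distributions. A specification of the conditional distribution thus has to pay for the mismatch of the marginals.

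Our main contributions, all for least-squares tasks of unit scale, are as follows:

- We prove that the optimal length is $\Theta(\eta^2D+\log N)$ for scalar outputs and target risks below $\eta^2/100$, in the range given in Corollary 3.3. For outputs in any separable Hilbert space, our bounds differ by a factor $O(\log N)$.

- We determine the accuracy available to dimension-free specifications when $\eta\ge D^{-1/10}$. It has order $\min\{1,\eta^2\log^2D\}$, and a whitened CME attains it.

- We show that nearest-neighbor search over bounded Hilbert-space specifications of any dimension has margin at most $Ce^{-c\min\{\eta^2D,\sqrt D\}}$ on some instance. We also show that sampling error acts like a shift. In a Gaussian market with bounded shifts, a user with $n\ge CD$ samples from one of the market's own tasks needs about $D^2/n$ bits.

The rest of the paper is organized as follows. Section 2 formalizes the problem, and Section 3 presents the bounds on specification length. Section 4 treats Hilbert-space specifications and finite samples. Section 5 discusses earlier work, and Section 6 concludes. Complete proofs are in the appendices.

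## 2. Preliminaries

In this section, we fix notation and define the identification problem.

### 2.1. Notations

We write $\|\cdot\|$ for vector and operator norms, and $\|\cdot\|_{\mathrm{HS}}$ for the Hilbert–Schmidt norm. The letters $c$ and $C$ denote sufficiently small and sufficiently large absolute constants, which may change between occurrences. Throughout, $N\ge2$ and $D\ge C$. All maps are measurable and all Hilbert spaces are separable. For densities $p,q$, we use the standard bounds
$$\mathrm{TV}(p,q)\le\|\sqrt p-\sqrt q\|_{L^2}\le\sqrt{\mathrm{KL}(p\|q)}.$$

### 2.2. Conditional Mean Embedding

Let $\phi:\mathcal X\to\mathbb R^D$ be a shared feature map, such as a frozen backbone. Let $\psi:\mathcal Y\to\mathcal G$ map outputs into a Hilbert space of dimension $1\le d\le\infty$. For a task $P_{XY}$, put
$$\Sigma=\mathbb E[\phi(X)\phi(X)^{\mathrm T}]\succ0,\qquad U=\mathbb E[\psi(Y)\phi(X)^{\mathrm T}]\,\Sigma^{-1}.$$
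The operator $U$ is the CME (Song et al., 2009). It minimizes $\mathbb E\|\psi(Y)-U\phi(X)\|^2$ (Grünewälder et al., 2012). Another operator $U'$ has excess risk $\|(U'-U)\Sigma^{1/2}\|_{\mathrm{HS}}^2$. The case $d=1$, $\psi(y)=y$ is linear regression, and there we write $U=w^{\mathrm T}$.

### 2.3. The Learnware Paradigm under Covariate Shift

**The Submitting Stage** Developer $j\in[N]$ has a task $(\Sigma_j,U_j)$ and submits the model $U_j$. We allow the market to know every developer's task completely.

**The Deploying Stage** The user knows her task $(\Sigma,U)$. The excess risk of learnware $j$ on it is
$$R_j=\|(U_j-U)\Sigma^{1/2}\|_{\mathrm{HS}}^2.$$
The user and the market share a random string that is independent of the tasks. They exchange at most $b$ bits in any number of rounds, after which the market names a learnware. Submitting a specification is the special case of one message from the user. The encoder is arbitrary, so it may train a neural feature map and build a reduced set.

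**Assumption 2.1.** Every task satisfies $\|U\Sigma^{1/2}\|_{\mathrm{HS}}\le1$. For a given $\eta\in[0,1]$, every learnware is *within shift $\eta$* of the user, meaning $e^{-\eta}\Sigma\preceq\Sigma_j\preceq e^{\eta}\Sigma$.

The first condition holds whenever $\mathbb E\|\psi(Y)\|^2\le1$. The second describes the situation that motivates conditional specifications, in which the inputs look alike.

**Definition 2.2.** Let $0<\tau\le\tau'$. A protocol is *$(\tau,\tau')$-accurate* if, whenever Assumption 2.1 holds and $\min_jR_j\le\tau$, it names a learnware with $R_j\le\tau'$ with probability at least $2/3$. We denote by $b^*(\tau,\tau')$ the least length of such a protocol for the given $D,d,N,\eta$.

## 3. The Length of a Specification

We first treat target risks below $\eta^2$, and then ask what very short specifications can achieve.

### 3.1. A Fingerprint Specification

The user perturbs $U$ by Gaussian noise shaped by $\Sigma^{-1}$. She draws the perturbed operator from a shared random pool and sends a hash of it. Each learnware has a list of the pool elements that are plausible for it, and the market looks for the hash in these lists.

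**Theorem 3.1.** *If $\tau'\ge C\tau$, there is a $(\tau,\tau')$-accurate protocol consisting of one message from the user, of length at most*
$$C\big(\min\{d,\ln N\}\,\eta^2D+\ln N\big).$$

The bound does not depend on condition numbers. The lists are exponentially long in the message length, so the result is information-theoretic.

### 3.2. A Matching Lower Bound

**Theorem 3.2.** *Let $N\le2^{cD}$, $0<\tau'\le\eta^2/100$ and $2^{-\sqrt D}\tau'\le\tau\le\tau'$. Then*
$$b^*(\tau,\tau')\ge c\,(\eta^2D+\ln N).$$
*This holds already for noiseless linear regression with Gaussian inputs. If $\tau'\le D^2\tau$ and $1/\ln D\le\beta\le1$, then $c\eta^2D^{1-\beta}$ bits are necessary even when all covariances have condition number at most $D^{C/\beta}$.*

*Proof Sketch.* We index tasks by block triangular matrices $\theta$, with $\Sigma=\theta^{\mathrm T}\theta$ and $w=\theta^{-1}\xi$ for a fixed $\xi$. The market holds $\theta$ and $z\theta$, where $z-I$ has one nonzero entry, in the corner block. The user's task is obtained from one of them by a long random walk whose steps mix adjacent blocks. A short transcript can carry little information about a typical step. A Poincaré inequality then shows that a function insensitive to the steps is also insensitive to $z$. Hence the transcript cannot tell the two learnwares apart.

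**Corollary 3.3.** *If $d=1$, $N\le2^{cD}$ and $C\tau\le\tau'\le\min\{\eta^2/100,\,2^{\sqrt D}\tau\}$, then*
$$b^*(\tau,\tau')=\Theta(\eta^2D+\ln N).$$

For fixed $\eta$, the specification therefore needs a constant number of bits per model parameter. Some ill-conditioning is essential. If all eigenvalues lie in $[1,\Lambda]$, a Euclidean sketch of $U$ with $O(\ln N)$ bits achieves $\tau'=4\Lambda\tau$.

### 3.3. The Whitened CME

Let $\Sigma=G^{\mathrm T}G$ be the Cholesky factorization, with $G$ upper triangular with positive diagonal. Each party can compute its *whitened CME* $\overline U=UG^{\mathrm T}$ locally.

**Theorem 3.4.** *Let $\kappa=\eta(1+3\lceil\log_2D\rceil)$. Under Assumption 2.1, for every $j$,*
$$\Big|\sqrt{R_j}-\|\overline U_j-\overline U\|_{\mathrm{HS}}\Big|\le\kappa.$$
*Moreover, $\big(\tau,(2\sqrt\tau+3\kappa)^2\big)$-accuracy is achieved when each party submits $C\ln N$ bits and the market returns the nearest string in Hamming distance.*

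### 3.4. The Optimality of the Whitened CME

The logarithm in $\kappa$ is familiar from perturbation theory for Cholesky factors. The next theorem shows that no other short specification avoids it.

**Theorem 3.5.** *Let $1\le m\le D^{1/3}$ be an integer, and let $2^{-\sqrt D}\tau'\le\tau\le\tau'$. Suppose that either*

1. *$0<\tau'\le c\min\{1,\eta^2\ln^2(m+1)\}$, or*
2. *$\eta\ln m\ge C$ and $0<\tau'\le3.9$.*

*Then $b^*(\tau,\tau')\ge c\,\eta^2D/m^3$.*

For $\eta\ge D^{-1/10}$, take $m=\lfloor D^{1/10}\rfloor$. Then excess risk $c\min\{1,\eta^2\ln^2D\}$ requires $c\sqrt D$ bits, whereas $C(\tau+\eta^2\ln^2D)$ requires only $C\ln N$.

In the second case, note that on a task of norm one the zero predictor has excess risk $1$ and the negated model has excess risk $4$. For fixed $\eta>0$, take $m=\lceil e^{C/\eta}\rceil$ and let $D\to\infty$. A protocol with $o(D)$ bits then cannot reliably prefer a nearly perfect model to nearly its negation. The instances behind Theorem 3.5 have condition numbers that may grow exponentially with $m$.

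## 4. Further Consequences

The same Poincaré inequality applies to two other aspects of learnware markets.

### 4.1. Specifications in a Hilbert Space

RKME and RNCME are elements of a Hilbert space, and the market returns the nearest one. One might hope to escape Theorem 3.2 by leaving them uncompressed.

**Theorem 4.1.** *Let $0<\eta\le1$. Let $S$ and $S'$ map developer tasks and user tasks into the unit ball of a Hilbert space. There are a user task $P$ and learnwares $P_{\rm good},P_{\rm bad}$ satisfying Assumption 2.1, with $R_{\rm good}\le e^{-\sqrt D}$ and $R_{\rm bad}\ge\eta^2/100$, such that*
$$\|S'(P)-S(P_{\rm bad})\|^2\le\|S'(P)-S(P_{\rm good})\|^2+Ce^{-c\min\{\eta^2D,\sqrt D\}}.$$

### 4.2. Users with Finitely Many Samples

Suppose that each learnware task has $x\sim\mathcal N(0,\Sigma_j)$ and $y=w_j^{\mathrm T}x+e$, with independent $e\sim\mathcal N(0,1)$ and $w_j^{\mathrm T}\Sigma_jw_j\le1$. Suppose also that any two tasks are within shift $1$. The user's task is *exactly* one of them, but she sees only $n$ independent samples from it and sends one message.

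**Theorem 4.2.** *Let $n\ge CD$. A message of $C(D^2/n+\ln N)$ bits suffices for excess risk $CD/n$ with probability at least $2/3$. Guaranteeing excess risk at most $1/100$ with probability at least $2/3$ requires $cD^2/(n\ln D)$ bits, even for $N=2$.*

## 5. Related Work

**Learnware** Wu et al. (2023) introduced RKME, and Lei et al. (2024) studied how well it protects training data. Mao & Li (2026) introduced RNCME and proved its approximation rate. Our results are consistent with that rate, since they concern the excess risk of the recommended model. The statistical effects of shifted or unknown covariances are studied by Lei et al. (2021) and Kong & Valiant (2018), without a limit on communication.

**Sketching under Uncertainty** Euclidean distance has constant-size sketches when the geometry is shared (Kushilevitz et al., 2000), and we use the one-bit quantizer of Boufounos (2012). Juba et al. (2011) and Ghazi et al. (2016) study parties who agree only approximately on a prior or on a function. These are the closest models to ours that we know. Our fingerprint adapts the hashing schemes of Juba et al. and of Braverman & Rao (2014), in the Poisson form of Li & El Gamal (2018). The Cholesky estimate in Theorem 3.4 is of the type proved by Drmač et al. (1994). Its logarithm comes from triangular truncation (Kwapień & Pełczyński, 1970), as does the example in Lemma B.5.

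**Lower Bounds** The use of Hellinger distance and the rectangle property is due to Bar-Yossef et al. (2004). Andoni et al. (2010) combine it with Poincaré inequalities over independent coordinates. Here the coordinates are replaced by noncommuting steps of a random walk. Studying a spectral measure on an abelian subgroup is a standard device for relative property (T) (Shalom, 1999), and Austin et al. (2013) prove related inequalities on the Heisenberg group. The Fisher information bound in Appendix C.4 follows Barnes et al. (2020). Our main new ingredients are Lemma B.4 and its conversion into a communication bound.

## 6. Conclusion

We determined, up to constants, the worst-case length needed to identify a scalar least-squares learnware at excess risk below $\eta^2/100$. We also showed that the whitened CME has the best possible order of accuracy among very short specifications when $\eta\ge D^{-1/10}$. Three questions remain open: whether the factor $\min\{d,\ln N\}$ is necessary, what the exact length is between the risk levels $\eta^2$ and $\eta^2\ln^2D$, and whether Theorem 3.1 can be matched in polynomial time.

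## References

Andoni, A., Jayram, T. S., and Pătraşcu, M. Lower bounds for edit distance and product metrics via Poincaré-type inequalities. *SODA*, 2010.

Austin, T., Naor, A., and Tessera, R. Sharp quantitative nonembeddability of the Heisenberg group into superreflexive Banach spaces. *Groups Geom. Dyn.*, 2013.

Bar-Yossef, Z., Jayram, T. S., Kumar, R., and Sivakumar, D. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.

Barnes, L. P., Han, Y., and Özgür, A. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.

Boufounos, P. T. Universal rate-efficient scalar quantization. *IEEE Trans. Inf. Theory*, 2012.

Braverman, M. and Rao, A. Information equals amortized communication. *IEEE Trans. Inf. Theory*, 2014.

Drmač, Z., Omladič, M., and Veselić, K. On the perturbation of the Cholesky factorization. *SIAM J. Matrix Anal. Appl.*, 1994.

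Ghazi, B., Komargodski, I., Kothari, P., and Sudan, M. Communication with contextual uncertainty. *SODA*, 2016.

Grünewälder, S., Lever, G., Baldassarre, L., Patterson, S., Gretton, A., and Pontil, M. Conditional mean embeddings as regressors. *ICML*, 2012.

Juba, B., Kalai, A. T., Khanna, S., and Sudan, M. Compression without a common prior. *ICS*, 2011.

Kong, W. and Valiant, G. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

Kushilevitz, E., Ostrovsky, R., and Rabani, Y. Efficient search for approximate nearest neighbor in high dimensional spaces. *SIAM J. Comput.*, 2000.

Kwapień, S. and Pełczyński, A. The main triangle projection in matrix spaces and its applications. *Studia Math.*, 1970.

Lei, H.-Y., Tan, Z.-H., and Zhou, Z.-H. On the ability of developers' training data preservation of learnware. *NeurIPS*, 2024.

Lei, Q., Hu, W., and Lee, J. D. Near-optimal linear regression under distribution shift. *ICML*, 2021.

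Li, C. T. and El Gamal, A. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018.

Mao, Z.-Y. and Li, M. Identifying learnwares via reduced neural conditional mean embedding. *ICML*, 2026.

Shalom, Y. Bounded generation and Kazhdan's property (T). *Publ. Math. IHÉS*, 1999.

Song, L., Huang, J., Smola, A., and Fukumizu, K. Hilbert space embeddings of conditional distributions with applications to dynamical systems. *ICML*, 2009.

Wu, X.-Z., Xu, W., Liu, S., and Zhou, Z.-H. Model reuse with reduced kernel mean embedding specification. *IEEE TKDE*, 2023.

Zhou, Z.-H. Learnware: on the future of machine learning. *Front. Comput. Sci.*, 2016.

Zhou, Z.-H. and Tan, Z.-H. Learnware: small models do big. *Sci. China Inf. Sci.*, 2024.

# A. The Proofs of the Upper Bounds

## A.1. The Proof of Theorem 3.1

We first prove a more flexible statement, which does not use the normalization of tasks.

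**Lemma A.1.** *Let $d<\infty$, $\tau>0$ and $t\ge1+\ln N$. Suppose that all learnwares are within shift $2$ of the user. Suppose that one of them has $R_j\le\tau$ and $d\sum_i\ln^2\lambda_i\le t$, where the $\lambda_i$ are the eigenvalues of $\Sigma^{-1}\Sigma_j$. Then one message of $\lceil220t\rceil$ bits identifies a learnware with excess risk at most $3000\tau$, with probability at least $0.9$.*

*Proof.* Let $p$ be the Gaussian density on $\mathbb R^{d\times D}$ with mean $U$ and independent rows of covariance $(\tau/t)\Sigma^{-1}$. Define $p_j$ likewise from $(\Sigma_j,U_j)$. The shared randomness is a unit-rate Poisson process on $\mathbb R^{d\times D}\times\mathbb R_+$, whose points carry independent uniform tags of $\lceil220t\rceil$ bits.

The user sends the tag of the point $(A,h)$ that minimizes $T=h/p(A)$. By the Poisson mapping theorem, $A\sim p$ and $T\sim\mathrm{Exp}(1)$ are independent. The list of learnware $j$ consists of the points $(A',h')$ with $h'\le e^{140t}p_j(A')$, so its mean size is $e^{140t}$. The market names any learnware whose list contains the tag.

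Consider the good learnware. Since $e^x-1-x\le2x^2$ on $[-2,2]$,
$$\mathrm{KL}(p\|p_j)=\frac d2\sum_i(\lambda_i-1-\ln\lambda_i)+\frac t{2\tau}\|(U_j-U)\Sigma_j^{1/2}\|_{\mathrm{HS}}^2\le5t.$$
Its list misses the user's point only if $\ln T+\ln(p/p_j)(A)>140t$. The positive part of the left side has mean at most $5t+2\le7t$. Hence this event has probability at most $1/20$.

Now consider a learnware with $R_j>3000\tau$. The average of the two row covariances is at most $(5\tau/t)\Sigma^{-1}$. The formula for the affinity of two Gaussians therefore gives $\int\sqrt{pp_j}\le e^{-tR_j/(40\tau)}\le e^{-75t}$. The list contains the user's point with probability at most
$$\mathbb E\min\{1,e^{140t}(p_j/p)(A)\}\le e^{70t}\int\sqrt{pp_j}\le e^{-5t}.$$
These events have total probability at most $0.01$. Finally, another listed point carries the user's tag with probability at most $Ne^{140t}2^{-220t}\le0.01$. $\square$

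*Proof of Theorem 3.1.* If $d\le C\ln N$, apply Lemma A.1 with $t=d\eta^2D+1+\ln N$.

Otherwise, first apply a shared Gaussian projection from $\mathcal G$ to $\mathbb R^k$, where $k=\lceil C\ln N\rceil$. This multiplies each $R_j$ by a convex combination of independent $\chi_k^2/k$ variables. By the Chernoff bound, all $N$ multipliers lie in $[1/2,2]$ with probability at least $0.9$. Then apply Lemma A.1 with $k$ and $2\tau$ in place of $d$ and $\tau$. $\square$

## A.2. The Proof of Theorem 3.4

*Proof.* The matrix $h=GG_j^{-1}$ is upper triangular with positive diagonal, and its singular values lie in $[e^{-\eta/2},e^{\eta/2}]$. Its diagonal entries are eigenvalues, so they are within $\eta$ of $1$.

Split $h$ into $2\times2$ blocks at any index. The corner of $h^{\mathrm T}h$ is $h_{11}^{\mathrm T}h_{12}$, so
$$\|h_{12}\|\le\|h_{11}^{-1}\|\,\|h^{\mathrm T}h-I\|\le e^{\eta/2}(e^\eta-1)\le3\eta.$$
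By dyadic subdivision, the strictly upper part of $h$ is a sum of $\lceil\log_2D\rceil$ matrices. Each consists of submatrices of such corners, placed in disjoint rows and columns. Thus $\|h-I\|\le\kappa$. Since $\sqrt{R_j}=\|\overline U_jh^{\mathrm T}-\overline U\|_{\mathrm{HS}}$ and $\|\overline U_j\|_{\mathrm{HS}}\le1$, the first claim follows.

Put $r=\sqrt\tau+\kappa$. Each bit of the sketch is $\lfloor g(\overline U)/r+u\rfloor\bmod2$, where $g$ is a shared isonormal Gaussian process and $u$ is shared and uniform on $[0,1]$. Given the difference of the two projections, the probability of disagreement is a triangle wave. By its Fourier series, two operators at distance $xr$ disagree with probability
$$\frac12-\frac4{\pi^2}\sum_{k\ge1\text{ odd}}k^{-2}e^{-\pi^2k^2x^2/2},$$
which increases strictly with $x$. Some learnware is at distance at most $r$. By Hoeffding's inequality, with $C\ln N$ independent bits, the nearest string belongs to a learnware at distance at most $2r$ with probability at least $2/3$. That learnware has $\sqrt{R_j}\le2r+\kappa$. $\square$

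# B. Lemmas for Proving the Lower Bounds

## B.1. The Construction

Fix integers $1\le m\le D^{1/3}$ and $1\le\ell\le\sqrt D$, and a number $0<\delta\le D^{-2}$. Put
$$L=m\ell,\qquad s=\Big\lfloor\frac D{L+1}\Big\rfloor,\qquad M=D^2,\qquad \epsilon=\frac\eta{200},\qquad\sigma^2=\frac{\epsilon^2L}{sM}.$$
Then $s\ge D^{1/6}/3$ and $s\ell\ge D/(4m)$. We use $(L+1)s$ coordinates, divided into blocks $0,\dots,L$ of size $s$. Any remaining coordinates get identity covariance and zero coefficients, and we ignore them.

Let $\mathcal T$ be the group of block upper triangular matrices with identity diagonal blocks. Lebesgue measure on the free entries is invariant under left multiplication. For $F\in L^2(\mathcal T)$ with values in a Hilbert space, write $F^\gamma(\theta)=F(\gamma\theta)$.

**The Steps** For $1\le i\le L$, let $\sigma_i=\delta\sigma$ if $\ell$ divides $i$, and $\sigma_i=\sigma$ otherwise. A *move in layer $i$* is $\gamma=I+X$, where block $(i-1,i)$ of $X$ has independent $\mathcal N(0,\sigma_i^2)$ entries and all other blocks vanish. Its inverse $I-X$ has the same law. A *step* is the identity with probability $1/2$, and otherwise a move in a uniformly random layer. Define
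$$\mathcal E_i(F)=\mathbb E\|F^\gamma-F\|^2\ \text{ for a move $\gamma$ in layer }i,\qquad\mathcal E(F)=\sum_{i=1}^L\mathcal E_i(F).$$

**The Tasks** For $0\le k\le m$, let $e_k$ be the first basis vector of block $k\ell$, and let $E$ be the span of these vectors. Call $z\in\mathcal T$ *admissible* if it preserves $E$, fixes $E^\perp$ pointwise, and satisfies
$$\|z\|,\|z^{-1}\|\le e^{\eta/8},\qquad\|z-I\|\ge\eta/8.$$
Put $\Gamma=\|z-I\|/\|z\|$, so that $\Gamma\ge\eta/10$. Choose $\xi\in E$ with $\|\xi\|\le1$ and $\|z\xi-\xi\|=\|z-I\|\|\xi\|$. *Task $\theta$* has inputs $\mathcal N(0,\theta^{\mathrm T}\theta)$ and regression vector $\theta^{-1}\xi$.

For $m=1$, the *elementary* matrix $z=I+(\eta/8)e_0e_1^{\mathrm T}$ is admissible and has $\eta/9\le\Gamma\le\eta/8$.

## B.2. The Walk Produces Valid Instances

Call $H\in\mathcal T$ *quiet* if $\|H-I\|\le\eta/20$ and $\|Hv-v\|\le\eta\delta\|v\|/20$ for all $v\in E$.

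**Lemma B.1.** *For each $t\le M$, a product $H_t$ of $t$ independent steps is quiet with probability at least $1-2D^2e^{-s}$.*

*Proof.* By the Chernoff bound, no layer is used more than $M/L$ times, except with probability $Le^{-M/(6L)}\le D^2e^{-s}$. Condition on such a schedule. For $j\ge i$,
$$H_t[i-1,j]=\sigma_i\sum_rW_rH_{r-1}[i,j],$$
where $r\le t$ runs over the uses of layer $i$ and the $W_r$ are standard Gaussian $s\times s$ matrices.

Block row $i$ depends only on the layers larger than $i$. Given those layers, the right side has the law of
$$\sigma_iW\Big(\sum_rH_{r-1}[i,j]^{\mathrm T}H_{r-1}[i,j]\Big)^{1/2}.$$
The standard bound $\Pr(\|W\|>2\sqrt s+x)\le e^{-x^2/2}$ gives $(\mathbb E\|W\|^s)^{1/s}\le3\sqrt s$. Minkowski's inequality and induction on $j-i$ now yield, for all $i<j$ and $t\le M$,
$$(\mathbb E\|H_t[i,j]\|^s)^{1/s}\le(3\epsilon)^{j-i}\sigma_j/\sigma.$$
By Markov's inequality, no block exceeds $e$ times this bound, except with probability $D^2e^{-s}$.

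The norm of a block superdiagonal is the largest norm of its blocks. Hence $\|H_t-I\|\le e\sum_{k\ge1}(3\epsilon)^k\le10\epsilon=\eta/20$. For block columns $j=\ell,2\ell,\dots$ there is an extra factor $\delta$, and block column $0$ of $H_t-I$ vanishes. $\square$

**Lemma B.2.** *Let $H,H'$ be quiet and $a\in\{0,1\}$. Give the market the tasks $z^j\theta$ for $j=0,1$, and give the user the task $Hz^aH'\theta$. Then Assumption 2.1 holds, and*
$$\sqrt{R_a}\le2\delta\Gamma\|\xi\|,\qquad\sqrt{R_{1-a}}\ge(1-2\delta)\Gamma\|\xi\|.$$

*Proof.* Every task has norm $\|\xi\|\le1$. The matrix $B_j=Hz^aH'z^{-j}$ and its inverse have norm at most $e^{\eta/4}(1-\eta/20)^{-2}\le e^{\eta/2}$, which is the shift condition.

We have $\sqrt{R_j}=\|B_j\xi-\xi\|$. Since $z$ preserves $E$, removing $H'$ and then $H$ gives
$$\|B_j\xi-z^{a-j}\xi\|\le\frac{\eta\delta}{20}\big(1.05\,e^{1/4}+e^{1/8}\big)\|\xi\|\le2\delta\Gamma\|\xi\|.$$
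Finally, $\|z^{\pm1}\xi-\xi\|\ge\Gamma\|\xi\|$. $\square$

## B.3. A Nearly Invariant Prior

For $K\ge1$, let $\nu$ be the density on $\mathcal T$ under which the free entries are independent, with law $\mathcal N(0,K^{2(j-i)})$ in block $(i,j)$.

**Lemma B.3.** *For every $\gamma\in\mathcal T$,*
$$\|(\sqrt\nu)^\gamma-\sqrt\nu\|\le\sqrt D\,\|\gamma-I\|_{\mathrm{HS}}/K.$$
*If $\|f(\theta)\|\le1$ for all $\theta$ and $F=\sqrt\nu f$, the same bound holds for $\|F^\gamma-\sqrt\nu f^\gamma\|$.*

*Proof.* Let $\theta^\circ$ be obtained by dividing block $(i,j)$ by $K^{j-i}$. This map is a conjugation, and $\nu(\theta)\propto\exp(-\|\theta^\circ\|_{\mathrm{HS}}^2/2)$. Write $\gamma=I+Y$. The matrix $\mathbb E\,\theta^\circ\theta^{\circ\mathrm T}$ is diagonal with entries at most $D$, and $Y^\circ$ has zero diagonal. Therefore
$$\mathrm{KL}(\nu\|\nu^\gamma)=\tfrac12\mathbb E\|Y^\circ\theta^\circ\|_{\mathrm{HS}}^2\le D\|Y\|_{\mathrm{HS}}^2/K^2.$$
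Both claims follow. $\square$

## B.4. The Poincaré Inequality

Put $v_0=(s-2)^2\sigma^2\ell\,\delta^{4/\ell}/8$, and note that $v_0\le1$.

**Lemma B.4.** *Let $\zeta=I+ve_k^{\mathrm T}$, where $1\le k\le m$ and $v\in\mathrm{span}(e_0,\dots,e_{k-1})$. Let $Q$ be the spectral projection of the unitary operator $F\mapsto F^\zeta$ onto $\{\lambda:|\lambda-1|>s\delta\|v\|\}$. Then*
$$\|QF\|^2\le\mathcal E(F)/v_0.\tag{1}$$
*Consequently, for admissible $z$ and $\|F\|=1$,*
$$\|F^z-F\|\le2m\sqrt{\mathcal E(F)/v_0}+3/D.\tag{2}$$

*Proof.* Let $J=k\ell$. Separate blocks $0,\dots,J-1$ from the others, and write
$$\theta=\begin{pmatrix}\theta_1&\Xi\theta_2\\0&\theta_2\end{pmatrix}.$$
The coordinates $(\theta_1,\Xi,\theta_2)$ preserve Lebesgue measure. Left multiplication by $\gamma=\left(\begin{smallmatrix}h&Y\\0&I\end{smallmatrix}\right)$ sends them to $(h\theta_1,h\Xi+Y,\theta_2)$. After the unitary Fourier transform in $\Xi$,
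$$\widehat{F^\gamma}(\theta_1,\Omega,\theta_2)=e^{\mathrm i\langle h^{-\mathrm T}\Omega,Y\rangle}\widehat F(h\theta_1,h^{-\mathrm T}\Omega,\theta_2).\tag{3}$$
Let $\omega=(\omega_0,\dots,\omega_{J-1})$, with $\omega_i\in\mathbb R^s$, be the first column of $\Omega$. Let $\rho(\omega)^2$ be the integral of $\|\widehat F\|^2$ over all other variables. With the convention $\|\omega_J\|=(s-2)/2$, define
$$V_i(\omega)=\frac{(s-2)^2\sigma_i^2\|\omega_{i-1}\|^2}{8\|\omega_i\|^2},\qquad1\le i\le J.$$
We claim that
$$\mathcal E_i(F)\ge2\int\frac{V_i}{1+V_i}\,\rho^2.\tag{4}$$

First let $i<J$, so that $Y=0$. By (3) and the reverse triangle inequality, $\|F^\gamma-F\|\ge\|\rho\circ h^{-\mathrm T}-\rho\|$. The map $h^{-\mathrm T}$ changes only $\omega_i$, by adding a Gaussian vector of covariance $\sigma_i^2\|\omega_{i-1}\|^2I$.

Fix the other blocks, and let $A=-\frac12\sigma_i^2\|\omega_{i-1}\|^2\Delta$, where $\Delta$ is the Laplacian in $\omega_i$. The expected squared difference on this slice is $2\langle\rho,(1-e^{-A})\rho\rangle$. Hardy's inequality states that, for $s\ge3$,
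$$\int_{\mathbb R^s}\|\nabla g\|^2\ge\frac{(s-2)^2}4\int_{\mathbb R^s}\frac{g(x)^2}{\|x\|^2}\,dx.$$
Thus $A\ge V_i$ as quadratic forms. Since inversion reverses the order of positive operators,
$$1-e^{-A}\ge1-(1+A)^{-1}\ge1-(1+V_i)^{-1}.$$
Integrating over the other blocks proves (4) for $i<J$.

For $i=J$ we have $h=I$. Then (3) multiplies $\widehat F$ by $e^{\mathrm i\langle\Omega,Y\rangle}$, where $\langle\Omega,Y\rangle$ is centered Gaussian with variance at least $\sigma_J^2\|\omega_{J-1}\|^2=2V_J$. Hence $\mathcal E_J(F)\ge2\int(1-e^{-V_J})\rho^2$, which implies (4).

Let $V=\sum_{i\le J}V_i$. Since $x/(1+x)$ is subadditive and $v_0\le1$, summing (4) gives
$$\int_{\{V>v_0\}}\rho^2\le\mathcal E(F)/v_0.\tag{5}$$
On $\{V\le v_0\}$, apply the AM–GM inequality to the $\ell$ layers $(r-1)\ell<i\le r\ell$, for each $r\le k$. It gives $\prod_iV_i\le(v_0/\ell)^\ell$. The product telescopes, and exactly one of these layers has $\sigma_i=\delta\sigma$. Therefore
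$$\delta^2\frac{\|\omega_{(r-1)\ell}\|^2}{\|\omega_{r\ell}\|^2}\le\delta^4.$$
It follows that $\|\omega_{r\ell}\|\le\delta^{k-r}s/2$, and so $|\langle\omega,v\rangle|\le s\delta\|v\|$. By (3), $\zeta$ acts as multiplication by $e^{\mathrm i\langle\omega,v\rangle}$. Thus $Q$ multiplies by the indicator of a subset of $\{V>v_0\}$, and (5) proves (1).

In particular, $\|F^\zeta-F\|\le2\sqrt{\mathcal E(F)/v_0}+s\delta\|v\|$ when $\|F\|=1$. An admissible $z$ equals $\zeta_m\cdots\zeta_1$, where $\zeta_k=I+(ze_k-e_k)e_k^{\mathrm T}$ and $\|ze_k-e_k\|\le3$. The triangle inequality and $ms\delta\le1/D$ give (2). $\square$

## B.5. A Triangular Matrix That Nearly Rotates

**Lemma B.5.** *Let $\Lambda_m=\sum_{k\le m,\ k\text{ odd}}1/k$, so that $\Lambda_m\ge\frac12\ln(m+1)$. For $0<\alpha\le1/24$, there is a real unit upper triangular matrix $z$ of order $m+1$ with*
$$\|z^{\pm1}\|\le e^{3\alpha},\qquad\|z-I\|\ge2|\sin(\alpha\Lambda_m/2)|-3\alpha.$$

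*Proof.* Let $B$ be the upper shift matrix. Put $Y=\sum_{k\le m,\ k\text{ odd}}(-1)^{(k-1)/2}B^k/k$ and $z=e^{\alpha Y}$.

The symmetric part of $Y$ is Toeplitz, with symbol $\sum_{k\le m,\ k\text{ odd}}\sin(k(x+\pi/2))/k$. The classical bound $|\sum_{k\le n}\sin(kx)/k|\le2$ shows that the symbol has modulus at most $3$. Thus $\|e^{tY}\|\le e^{3|t|}$ for real $t$.

Let $u=(\mathrm i^r)_{r=0}^m/\sqrt{m+1}$. Then $\|B^ku-\mathrm i^ku\|=\sqrt{k/(m+1)}$, so $\|Yu-\mathrm i\Lambda_mu\|\le2$. Duhamel's formula gives
$$\|zu-e^{\mathrm i\alpha\Lambda_m}u\|\le2\alpha e^{3\alpha}\le3\alpha.$$
The claim follows because a real matrix has the same operator norm over $\mathbb R$ and $\mathbb C$. $\square$

# C. The Proofs of the Lower Bounds

Below, $o(1)$ tends to zero as $D\to\infty$, uniformly in the other parameters.

## C.1. From the Poincaré Inequality to Communication

**Proposition C.1.** *Let $0<\tau\le\tau'$ and $\delta=D^{-2}\sqrt{\tau/\tau'}$. If $z$ is admissible and $\tau'\le\min\{0.99\Gamma^2,3.9\}$, then every $(\tau,\tau')$-accurate protocol has*
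$$b\ge c\,\eta^2D\,\delta^{4/\ell}/m^3.$$
*This remains true if accuracy is required only for condition numbers at most $D^{Cm\ell}$.*

*Proof.* We use two learnwares, duplicated if $N>2$. We have $b\ge1$, as the market consisting of two opposite unit vectors with identity covariance shows. Take $\|\xi\|^2=\tau'/(0.99\Gamma^2)$. The instances of Lemma B.2 then have $R_a\le\tau$ and $R_{1-a}>\tau'$.

Make all coins public, and append the market's answer in $\{0,1\}$ to the transcript. Let $\Pi$ consist of the coins and this transcript.

**A Step with Little Information** Take $K=D^4$ and $\theta_0\sim\nu$. Obtain $\theta_1,\dots,\theta_M$ by successive left multiplication by independent steps. A move has $\mathbb E\|\gamma-I\|_{\mathrm{HS}}^2\le1/D$. By Lemma B.3, the law of every $\theta_u$ is therefore within $M/K=1/M$ of $\nu$ in total variation.

Run the protocol with market $(\theta_0,z\theta_0)$ and user $\theta_M$. The Markov property and the chain rule give
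$$\sum_{u<M}I(\Pi;\theta_{u+1}\mid\theta_u)\le\sum_{u<M}I(\Pi;\theta_{u+1}\mid\theta_0,\dots,\theta_u)\le(b+1)\ln2.$$
The same holds for the reversed chain. Hence some $u$ satisfies
$$I(\Pi;\theta_{u+1}\mid\theta_u)+I(\Pi;\theta_u\mid\theta_{u+1})\le Cb/M.$$

Let $f_u(\theta)$ be the square root of the conditional density of $\Pi$ given $\theta_u=\theta$, with respect to the law of the coins times counting measure. It is a unit vector in a Hilbert space. Compare both $f_u(\theta_u)$ and $f_{u+1}(\theta_{u+1})$ with the square root of the density given the pair $(\theta_u,\theta_{u+1})$. This yields
$$\mathbb E\|f_{u+1}(\theta_{u+1})-f_u(\theta_u)\|^2\le Cb/M.$$
The step is the identity or a move, each with probability $1/2$, so the bound holds in each case separately. Put $f=f_{u+1}$. For a move $\gamma$ in a uniform layer, the triangle inequality gives $\mathbb E\|f(\gamma\theta_u)-f(\theta_u)\|^2\le Cb/M$.

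**Insensitivity to $z$** Replace the law of $\theta_u$ by $\nu$, at a cost of $O(1/M)$, and put $F=\sqrt\nu f$. Lemma B.3 gives $\mathcal E(F)\le CLb/M$. Now apply (2), and then Lemma B.3 with $\|z-I\|_{\mathrm{HS}}\le\sqrt D$. For $\theta=\theta_{u+1}$, we obtain
$$\mathbb E\|f(z\theta)-f(\theta)\|^2\le\frac{Cm^2Lb}{Mv_0}+o(1)\le\frac{Cm^3b}{\eta^2D\,\delta^{4/\ell}}+o(1).\tag{6}$$

**Changing Only the User** Let $P_{x,y}$ be the law of $\Pi$ when the two input matrices are drawn independently, as follows. The market's matrix has the law of $\theta_0$ given $\theta_{u+1}=x$. The user's matrix is $Hy$, where $H$ is a product of $M-u-1$ steps. By the Markov property, $f(x)=\sqrt{P_{x,x}}$.

For fixed coins, the inputs producing a given transcript form a rectangle. Thus $P_{x,y}(\pi)=p_x(\pi)q_y(\pi)$ for nonnegative functions $p_x,q_y$. The inequality $\sqrt{p_xp_y}\le(p_x+p_y)/2$ gives
$$\int\sqrt{P_{x,x}P_{y,y}}\le\frac12\int\sqrt{P_{x,x}P_{x,y}}+\frac12.$$
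Consequently,
$$\mathrm{TV}(P_{x,x},P_{x,y})\le\sqrt2\,\|f(x)-f(y)\|.\tag{7}$$

Write $\theta=\theta_{u+1}=H'\theta_0$. Under $P_{\theta,z^a\theta}$, the market is $(\theta_0,z\theta_0)$ and the user is $Hz^aH'\theta_0$. By Lemmas B.1 and B.2, with probability $1-o(1)$ this is a valid instance whose only correct answer is $a$. Hence
$$\mathbb E\,\mathrm{TV}(P_{\theta,\theta},P_{\theta,z\theta})\ge1/3-o(1).$$
Together with (6) and (7), this proves the bound.

Finally, $\|\theta_0^\circ-I\|\le D^2$ with probability $1-o(1)$, and $(\theta_0^\circ-I)^{L+1}=0$. On this event $\|\theta_0^{\pm1}\|\le D^{CL}$, which gives the claim on condition numbers. $\square$

## C.2. The Proofs of Theorems 3.2 and 3.5

*Proof of Theorem 3.2.* Take $m=1$, the elementary $z$, and $\ell=\lceil\log_2(1/\delta)\rceil$. The hypothesis on $\tau'/\tau$ ensures $\ell\le\sqrt D$. Also $\delta^{4/\ell}\ge1/16$ and $0.99\Gamma^2\ge\eta^2/100$. Proposition C.1 gives $b\ge c\eta^2D$.

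If $\tau'\le D^2\tau$, then $\delta\ge D^{-3}$. Taking $\ell=\lceil12/\beta\rceil$ instead proves the statement on condition numbers.

For the term $\ln N$, let all covariances be the identity. Let the models be $N\le2^{cD}$ unit vectors at pairwise distance at least $1$, and give the user one of them uniformly at random. For fixed coins, the market has at most $2^b$ possible answers. Hence $2^b\ge2N/3$. $\square$

*Proof of Theorem 3.5.* If $\Lambda_m<3\pi$, then $m$ is bounded. For suitable constants, the second case cannot occur, and the first follows from the bound $c\eta^2D$ just proved.

Otherwise, apply Lemma B.5 with $\alpha=\min\{\eta/24,\pi/\Lambda_m\}$, and let the resulting matrix act on $E$. Since $2\sin(x/2)\ge2x/\pi$ on $[0,\pi]$,
$$\|z-I\|\ge\frac{\alpha\Lambda_m}\pi=\min\Big\{\frac{\eta\Lambda_m}{24\pi},1\Big\}\ge\frac\eta8.$$
Thus $z$ is admissible and $\Gamma\ge c\min\{1,\eta\ln(m+1)\}$.

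If $\eta\ln m\ge C$, then $\alpha=\pi/\Lambda_m$ is small. In that case $\Gamma\ge(2-3\alpha)e^{-3\alpha}$, so $0.99\Gamma^2\ge3.9$.

In both cases, apply Proposition C.1 with $\ell=\lceil\log_2(1/\delta)\rceil$. $\square$

## C.3. The Proof of Theorem 4.1

*Proof.* Take $m=1$, $\ell=\lfloor\sqrt D\rfloor$, $\delta=2^{-\ell}$, the elementary $z$, and $\xi=e_1$. Define $\mathsf ZF=F^z$, and $\mathsf PF=\mathbb EF^\gamma$ for a step $\gamma$. Then $0\preceq\mathsf P\preceq I$ and
$$\langle F,(I-\mathsf P)F\rangle=\mathcal E(F)/(4L).$$
The element $z$ is central in $\mathcal T$, so $\mathsf P$ commutes with $\mathsf Z$ and with the projection $Q$ of Lemma B.4. By (1), $\mathsf P$ has norm at most $1-v_0/(4L)$ on the range of $Q$. On its orthogonal complement, $I-\mathsf Z$ has norm at most $s\delta$. Therefore
$$\|(I-\mathsf Z)\mathsf P^M\|\le2e^{-Mv_0/(4L)}+s\delta\le2e^{-c\eta^2D}+s\delta.\tag{8}$$

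Draw $\theta\sim\nu$ and an independent product $H$ of $M$ steps. Put
$$\mu_a=\|S'(Hz^a\theta)-S(z^{1-a}\theta)\|^2-\|S'(Hz^a\theta)-S(z^a\theta)\|^2.$$
Then $|\mu_a|\le4$, and
$$\mu_0+\mu_1=2\big\langle S'(H\theta)-S'(Hz\theta),\,S(\theta)-S(z\theta)\big\rangle.$$
Average over $H$ first. Then apply Cauchy–Schwarz, and Lemma B.3 with $F=\sqrt\nu S'$. This gives
$$\limsup_{K\to\infty}\mathbb E(\mu_0+\mu_1)\le4\|(I-\mathsf Z)\mathsf P^M\|.$$
The matrix $H$ fails to be quiet with probability at most $2D^2e^{-s}$, and here $s\ge\sqrt D/2$. By (8), some $\theta$, $a$ and quiet $H$ satisfy $\mu_a\le Ce^{-c\min\{\eta^2D,\sqrt D\}}$. Lemma B.2 gives $R_a\le\delta^2\le e^{-\sqrt D}$ and $R_{1-a}\ge\eta^2/100$. $\square$

## C.4. The Proof of Theorem 4.2

*Proof.* **The Upper Bound** Let $\widehat\Sigma$ and $\widehat w$ be the sample second moment and the least-squares estimate, and put $A=\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}$. We use three standard Gaussian facts:

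- for $n\ge CD$, the spectrum of $A$ lies in $[1/e,e]$ with probability at least $0.99$;
- $\mathbb E\|A-I\|_{\mathrm{HS}}^2=D(D+1)/n$;
- $n\|\widehat\Sigma^{1/2}(\widehat w-w)\|^2\sim\chi_D^2$.

With probability at least $0.9$, Lemma A.1 therefore applies to the task $(\widehat\Sigma,\widehat w)$, with $\tau=CD/n$ and $t=CD^2/n+1+\ln N$. By the triangle inequality, the selected model has true excess risk $O(D/n)$.

**The Lower Bound** Take $\eta=m=1$, $\delta=D^{-2}$, $\ell=\lceil2\log_2D\rceil$, $K=D^4$, the elementary $z$, and $\xi=e_1$. The market is $(\theta,z\theta)$ with $\theta\sim\nu$, and labels carry unit Gaussian noise. Whichever task is the user's, the other model has excess risk $1/64$. In particular, $b\ge1$.

Let $f(\theta)$ be the square root of the joint density of the coins and the message under task $\theta$. Accuracy requires $\mathbb E\|f(z\theta)-f(\theta)\|\ge1/3$.

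Let $X$ be supported on the first block superdiagonal. The score of one sample along $(I+tX)\theta$ at $t=0$ is
$$g^{\mathrm T}Xg-e\,g^{\mathrm T}X\xi,$$
where $g=\theta^{-\mathrm T}x$ and the noise $e$ are independent standard Gaussians. This is a centered Gaussian quadratic form. Hence the score matrix $\mathcal S$ of the whole sample satisfies
$$\ln\mathbb Ee^{\lambda\langle X,\mathcal S\rangle}\le Cn\lambda^2\qquad\text{for }\|X\|_{\mathrm{HS}}=1,\ |\lambda|\le c.$$

Fix the coins, and let a message $\pi$ have probability $p_\pi>0$. Apply Jensen's inequality conditionally on $\pi$, and optimize over $X$ and $\lambda$. This gives
$$\|\nabla\ln p_\pi\|_{\mathrm{HS}}^2=\|\mathbb E[\mathcal S\mid\pi]\|_{\mathrm{HS}}^2\le C\big(n\ln(1/p_\pi)+\ln^2(1/p_\pi)\big).$$
Average over the at most $2^b$ messages and over the coins. We obtain $\sum_X\|\partial_Xf(\theta)\|^2\le C(nb+b^2)$, where $X$ runs over the matrix units of the first block superdiagonal.

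Put $F=\sqrt\nu f$. Lemma B.3 gives $\sum_X\|\partial_X\sqrt\nu\|^2\le D^3/K^2\le1$. For $X$ supported in one layer, $t\mapsto I+tX$ is a one-parameter subgroup, so $\|F^{I+X}-F\|\le\|\partial_XF\|$. Averaging over the Gaussian entries of the moves gives $\mathcal E(F)\le C\sigma^2(nb+b^2)$.

Now (2) and Lemma B.3 imply
$$nb+b^2\ge cv_0/\sigma^2\ge cs^2\ell\ge cD^2/\ln D.$$
If $b\le n$, the claim follows. Otherwise $b>n\ge D^2/n$. $\square$
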